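\documentclass[letterpaper,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Perr}{p_{\rm err}}
\newcommand{\Itrue}{I_{\rm true}}
\newcommand{\sigmahat}{\widehat{\sigma}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\fbf}{\mathbf{f}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Qbf}{\mathbf{Q}}

\begin{document}

\title{Sequential OMP for On--Off Random Access: \\ A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
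\maketitle

\begin{abstract}
This paper revisits a theorem of Fletcher, Rangan and Goyal on the number
of measurements with which sequential orthogonal matching pursuit (SeqOMP)
identifies the active users of an on--off random access channel.
We give a short, self-contained proof with the same constant and an
explicit bound on the error probability.
A coupling of Gaussian vectors turns a missed detection into a false alarm,
so one elementary tail formula controls both kinds of error.
We also show that the theorem, as originally stated, fails in a regime of
extremely high signal-to-noise ratio (SNR), where the active users can
outnumber the measurements.
This regime is characterized exactly, and our proof covers every case in
which the original statement is true.
In particular, the statement needs no change when the SNR grows at most
polynomially with the number of users.
\end{abstract}

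\section{Introduction}

In an \emph{on--off random access channel}, each of $n$ users either sends
its one codeword or stays silent, and a receiver with $m$ noisy measurements
has to say who transmitted.
Fletcher, Rangan and Goyal \cite{FRG:09} treated this task as sparsity
pattern recovery and introduced a one-pass detector called
\emph{sequential orthogonal matching pursuit} (SeqOMP).
Their main theorem bounds the number of measurements that SeqOMP needs in
terms of the smallest signal-to-interference and noise ratio (SINR) among
the users.
It is the basis of their finding that, with power shaping, the performance
of SeqOMP does not saturate at high SNR.

SeqOMP decides on each user by comparing a correlation coefficient with a
threshold.
The proof in \cite{FRG:09}, which builds on the analysis of single-user
detection in \cite{FRG:08}, breaks this coefficient into a codeword norm,
a residual norm and a cross term.
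It controls each piece uniformly over the users, through limit laws for
extremes of chi-squared and beta variables, and then recombines the limits.
Nine lemmas are used.
The journal version \cite{FRG:12} treats real measurements along the same
outline, and we know of no other proof.

Here the correlation coefficient is kept in one piece.
This has three consequences:

\begin{itemize}
\item \emph{One estimate for both errors:}
Two Gaussian vectors with population correlation $c$ can be built from two
independent ones so that their sample correlation is at least $c$ minus that
of the independent pair.
Missed detections are therefore governed by the false alarm probability,
which can be computed in one line.
No norm has to concentrate, and no extreme value law is needed.

\item \emph{An explicit error bound:}
The proof consists of one lemma, a union bound, and the inequalities of
Chebyshev and Hoeffding for the activity pattern.
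It gives a bound at finite $n$, and limits are taken only at the end.

\item \emph{The exact range of validity:}
If users are active with probability $\lambda$, the margin $m-\lambda n$
must be large compared with the standard deviation of the number of active
users.
The hypotheses of \cite[Thm.~1]{FRG:09} imply this unless the SNR is
enormous, but they do not always imply it, so that statement is false as
printed.
We prove its conclusion whenever the margin is large in this sense, and
disprove it otherwise.
\end{itemize}

Several ingredients come from earlier work.
The reduction to a detector that is told the correct past decisions, the form
of the threshold, and the use of Hoeffding's inequality \cite{Hoeffding:63}
for the interference are taken from \cite{FRG:09}.
The law of the sample correlation of independent Gaussian vectors is
classical.
The identity behind our coupling is a form of Fisher's observation that,
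for the \emph{intraclass} correlation of pairs, changing the population value
merely translates the $z$-transformed statistic
\cite{Fisher:21}, \cite[Ch.~VII]{Fisher:25};
see \cite{BondR:04} for the geometry of that transformation.
Tail estimates of the same shape as our Lemma~\ref{lem:corr} are obtained for
real data, as approximations, by Salnikov \cite{Salnikov:24}.
Our step is to use the intraclass correlation as a pointwise lower bound for
the SeqOMP statistic, which loses nothing in the constant.
None of these references is needed to check the proof.

Section~\ref{sec:model} fixes the channel model.
Section~\ref{sec:somp} recalls the algorithm, states the theorem, and
compares it with the original statement.
Section~\ref{sec:concl} concludes, and the Appendix contains the proof.

\section{Channel Model}
\label{sec:model}

We use the model of \cite[Secs.~II and IV]{FRG:09}.
The receiver observes
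\[
    \ybf = \sum_{j=1}^n x_j \abf_j + \wbf \in \C^m,
\]
where the codewords $\abf_1,\ldots,\abf_n$ and the noise $\wbf$ are
independent $\CN(0,I_m/m)$ vectors, independent of
$\xbf=(x_1,\ldots,x_n)$.
The symbols satisfy $|x_j|^2=b_jp_j$ and have arbitrary phases.
Here the \emph{power profile} $p_1,\ldots,p_n>0$ is deterministic, and the
$b_j$ are independent Bernoulli variables with mean $\lambda\in(0,1)$.
The set to be detected is $\Itrue=\{j:b_j=1\}$, and we write
$K=|\Itrue|$.
The average SNR is $\SNR=\lambda\sum_j p_j$.

The noise and the users after $j$ have total power and mean total power
\[
    \sigma^2(j)=1+\sum_{\ell>j}b_\ell p_\ell, \qquad
    \sigmahat^2(j)=1+\lambda\sum_{\ell>j}p_\ell .
\]
The profile enters the theorem through two numbers,
\[
    \gamma=\min_{1\le j\le n}\frac{p_j}{\sigmahat^2(j)}, \qquad
    \eta=\max_{1\le j<n}\frac{1}{\sigmahat^{4}(j)}\sum_{\ell>j}p_\ell^2 .
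\]
The first is the minimum SINR, and the second measures the fluctuation of the
interference.
Finally, put $d=m-\lambda n$ and
\[
    L=\Bigl[\sqrt{\log((1-\lambda)n)}+\sqrt{\log(\lambda n)}\Bigr]^2 .
\]

\section{Sequential OMP}
\label{sec:somp}

\subsection{Algorithm}

With a prime denoting conjugate transpose, let
\[
    R(\ubf,\vbf)=\frac{|\ubf'\vbf|}{\|\ubf\|\,\|\vbf\|}
\]
be the \emph{sample correlation} of two vectors.
We take it to be zero if either vector vanishes.

\begin{algorithm}[SeqOMP \cite{FRG:09}]
Fix a threshold $\mu>0$.
For $j=1,\ldots,n$ in turn, let $\Pbf(j)$ be the projection onto the
orthogonal complement of the codewords of the users accepted so far, and
accept user $j$ if
\[
    R\bigl(\Pbf(j)\abf_j,\Pbf(j)\ybf\bigr)^2>\mu .
\]
Output the set of accepted users.
\end{algorithm}

Let $\Perr$ be the probability, over activities, codewords and noise, that the
output differs from $\Itrue$.

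\subsection{Performance}

\begin{theorem} \label{thm:main}
Let $\lambda$, $m$ and the power profile depend on $n$ so that
$\lambda n$, $(1-\lambda)n$ and $d$ tend to infinity, while $\gamma$ and
$\eta\log n$ tend to zero.
Suppose that, for a fixed $\delta>0$,
\begin{equation} \label{eq:meas}
    m\ge\frac{(1+\delta)L}{\gamma}+\lambda n .
\end{equation}
Put $\kappa=(1+\delta)^{1/3}$ and use the threshold
\begin{equation} \label{eq:mu}
    \mu=\kappa^2\,\frac{\log((1-\lambda)n)}{m-\lambda n},
\end{equation}
which does not depend on the power profile.
Then, for all large $n$,
\begin{align}
    \Perr \le{}& (\lambda n)^{1-\kappa}+((1-\lambda)n)^{1-\kappa}
        \nonumber\\
    &+n\,e^{-2(\kappa-1-\gamma)^2/\eta}
     +\frac{\lambda(1-\lambda)n}{(d-d/\kappa-1)^2}. \label{eq:bound}
\end{align}
In particular, $\Perr\to0$ whenever
\begin{equation} \label{eq:margin}
    \frac{m-\lambda n}{\sqrt{\lambda(1-\lambda)n}}\to\infty .
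\end{equation}
If \eqref{eq:margin} fails, no sequence of thresholds gives $\Perr\to0$.
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

The hypotheses up to and including \eqref{eq:meas} are exactly those of
\cite[Thm.~1]{FRG:09}, which asserts $\Perr\to0$ without mentioning
\eqref{eq:margin}.
Since \eqref{eq:margin} is necessary, Theorem~\ref{thm:main} contains every
true instance of that assertion.
The rest of this section discusses \eqref{eq:margin} and two variants of the
model; it is not used in the proof.

\subsection{Polynomially Bounded SNR}

In the usual scalings, \eqref{eq:margin} follows from the other hypotheses.
Indeed,
\[
    \sigmahat^2(j-1)=\sigmahat^2(j)+\lambda p_j
    \ge(1+\lambda\gamma)\,\sigmahat^2(j),
\]
with $\sigmahat^2(n)=1$ and $\sigmahat^2(0)=1+\SNR$.
Once $\gamma\le1$, this gives
$\log(1+\SNR)\ge n\log(1+\lambda\gamma)\ge\lambda n\gamma/2$.
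By \eqref{eq:meas},
\[
    \frac{\sqrt{\lambda(1-\lambda)n}}{d}
    \le\frac{\gamma\sqrt{\lambda n}}{L}
    \le\frac{2\log(1+\SNR)}{L\sqrt{\lambda n}} .
\]
As $L\ge\log(n/2)$, condition \eqref{eq:margin} is automatic when
\[
    \log(1+\SNR)=o\bigl(\sqrt{\lambda n}\,\log n\bigr).
\]
This covers every SNR bounded by a power of $n$, including the scaling
$\SNR=\Theta(\lambda n)$ with which \cite{FRG:09} shows that SeqOMP avoids
saturation.

\subsection{Failure at Extreme SNR}

Take $\lambda=1/2$, $\delta=1$, $\gamma=1/\log^2n$, and
\[
    p_j=\gamma(1+\gamma/2)^{n-j}, \qquad
    m=\lceil n/2+8\log^3n\rceil .
\]
This is the exponential power shaping of \cite{FRG:09}.
Summing a geometric series gives $\sigmahat^2(j)=(1+\gamma/2)^{n-j}$, so the
minimum SINR is indeed $\gamma$, and
\[
    \eta\le\gamma^2\sum_{k\ge1}(1+\gamma/2)^{-2k}\le\gamma .
\]
Since $L=4\log(n/2)$, all the hypotheses of \cite[Thm.~1]{FRG:09} hold.
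However, $d=o(\sqrt n)$, so \eqref{eq:margin} fails and $\Perr\not\to0$.

The failure is not caused by our convention for zero vectors.
If $\mu\ge1$, no user is ever accepted, so suppose $\mu<1$.
With probability tending to $1/2$, at least $m-1$ of the first $n-1$ users are
active.
Given this, the user who follows the $(m-1)$th active one is inactive with
probability $1/2$.
If no error has yet occurred, that user is tested in a space of dimension one,
where $R=1$ almost surely, and is accepted.
Hence $\liminf\Perr\ge1/4$ under any convention.

The step of the original proof that breaks down is
\cite[Lemma~6]{FRG:09}.
It passes from $K/(\lambda n)\to1$ to $(m-K)/(m-\lambda n)\to1$, and this
requires \eqref{eq:margin}.

\subsection{Fixed Activity and Real Measurements}

Suppose that $\lambda n$ is an integer and $\Itrue$ is uniform among the sets
of that size.
Then $\Perr\to0$ under the original hypotheses, without \eqref{eq:margin}.
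The last term of \eqref{eq:bound} disappears because $K=\lambda n$.
The only other use of the independence of the $b_\ell$ is the bound
\eqref{eq:mgf} below, and it remains true, as noted in \cite{Hoeffding:63}.
To check this, expand
$\prod_\ell e^{s_\ell b_\ell}=\prod_\ell(1+(e^{s_\ell}-1)b_\ell)$
for $s_\ell\ge0$ and use $\Exp\prod_{\ell\in J}b_\ell\le\lambda^{|J|}$.

For the real measurements of \cite{FRG:12}, the variables $E_i$ in the proof
of Lemma~\ref{lem:corr} become squares of standard normals.
They satisfy $\Pr(E_1\ge z)\le e^{-z/2}$ and
$\Exp e^{-sE_i/2}=(1+s)^{-1/2}$, so the lemma holds with its exponent halved.
Theorem~\ref{thm:main} then holds with $L$ and $\mu$ doubled, which is the
constant in \cite[Thm.~1]{FRG:12}.

\section{Conclusions}
\label{sec:concl}

The reliability of SeqOMP comes down to the tail of the sample correlation of
two independent Gaussian vectors.
Applied to about $(1-\lambda)n$ inactive users, this tail says how far the
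threshold must lie above zero.
Applied through a coupling to about $\lambda n$ active users, it says how far
the threshold must lie below their population correlation.
These two distances give the two square roots in $L$.
The only requirement beyond the hypotheses of Fletcher, Rangan and Goyal is
that the active users be unlikely to outnumber the measurements.

\appendix[Proof of Theorem~\ref{thm:main}]

\subsection{Outline and Threshold}

We first prove a tail bound for sample correlations.
We then discard an unlikely set of activity patterns and apply the tail bound
once to each user.
The converse comes last.

Let $n$ be large enough that $\lambda n>1$, $(1-\lambda)n>1$,
$\gamma<\kappa-1$ and $d-d/\kappa>1$.
Set
\[
    t_0=\kappa\sqrt{\frac{\log((1-\lambda)n)}{d}}, \qquad
    t_1=\kappa\sqrt{\frac{\log(\lambda n)}{d}} .
\]
By \eqref{eq:mu}, a user is accepted when its sample correlation exceeds
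$t_0$.
Hypothesis \eqref{eq:meas} reads $d\ge\kappa^3L/\gamma$, that is,
\begin{equation} \label{eq:gap}
    (t_0+t_1)^2\le\gamma/\kappa .
\end{equation}

\subsection{Sample Correlations of Gaussian Vectors}

\begin{lemma} \label{lem:corr}
Let $\ubf,\vbf\in\C^r$ with $r\ge2$.
Suppose the pairs $(u_i,v_i)$ are i.i.d.\ circularly symmetric complex
Gaussian, with positive variances and a correlation coefficient of modulus
$c<1$.
For every $t\ge0$:
\begin{itemize}
\item[(a)] if $c=0$, then $\Pr(R(\ubf,\vbf)\ge t)\le e^{-(r-1)t^2}$;
\item[(b)] for any $c$, $\Pr(R(\ubf,\vbf)\le c-t)\le e^{-(r-1)t^2}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Multiplying $\ubf$ and $\vbf$ by nonzero complex constants does not change
$R$, so assume unit variances and covariance $c$.

(a) Condition on $\vbf$ and rotate it onto the first axis.
This shows that $R^2$ is distributed as $E_1/(E_1+\cdots+E_r)$, where the
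$E_i$ are independent exponentials of mean one.
The probability is zero for $t\ge1$.
For $t<1$ and $s=t^2/(1-t^2)$, it equals
\begin{align*}
    \Pr\bigl(E_1\ge s(E_2+\cdots+E_r)\bigr)
    &=\Exp\,e^{-s(E_2+\cdots+E_r)}\\
    &=(1-t^2)^{r-1}\le e^{-(r-1)t^2}.
\end{align*}

(b) Write $c=\sin2\phi$.
By comparing covariances, we may take
\[
    \ubf=\fbf\cos\phi+\gbf\sin\phi, \qquad
    \vbf=\fbf\sin\phi+\gbf\cos\phi,
\]
with $\fbf$ and $\gbf$ independent $\CN(0,I_r)$.
By part (a), it is enough to prove the pointwise inequality
\begin{equation} \label{eq:coupling}
    R(\ubf,\vbf)\ge c-R(\fbf,\gbf).
\end{equation}
Put $S=\|\fbf\|^2+\|\gbf\|^2$ and $q=2\Real(\fbf'\gbf)/S$.
Since $S\ge2\|\fbf\|\|\gbf\|$, we have $|q|\le R(\fbf,\gbf)$.
Thus \eqref{eq:coupling} is trivial if $q<-c$, and we assume $q\ge-c$.
Expanding gives
\[
    2\Real(\ubf'\vbf)=S(c+q), \qquad
    \|\ubf\|^2+\|\vbf\|^2=S(1+cq).
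\]
Using $2\|\ubf\|\|\vbf\|\le\|\ubf\|^2+\|\vbf\|^2$ and then
$1+cq\ge1-c^2$,
\[
    R(\ubf,\vbf)\ge\frac{c+q}{1+cq}
    =c+q\,\frac{1-c^2}{1+cq}\ge c-|q| .
\]
This proves \eqref{eq:coupling}.
\end{IEEEproof}

\subsection{Typical Activity Patterns}

Call $\xbf$ \emph{typical} if
\begin{align}
    m-K-1&\ge d/\kappa, \label{eq:typDim}\\
    \sigma^2(j)&\le(\kappa-\gamma)\,\sigmahat^2(j)
    \quad\text{for } j=1,\ldots,n. \label{eq:typPow}
\end{align}
Failure of \eqref{eq:typDim} means $K-\lambda n>d-d/\kappa-1$.
By Chebyshev's inequality, its probability is at most the fourth term of
\eqref{eq:bound}.

For \eqref{eq:typPow} we repeat Hoeffding's argument.
The function $s\mapsto\log\Exp e^{s(b_\ell-\lambda)}$ and its derivative vanish
at zero, and its second derivative is a Bernoulli variance, hence at most
$1/4$.
The function is therefore at most $s^2/8$.
Consequently
\[
    Z_j=\frac{\sigma^2(j)}{\sigmahat^2(j)}-1
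    =\sum_{\ell>j}\frac{p_\ell}{\sigmahat^2(j)}\,(b_\ell-\lambda)
\]
satisfies
\begin{equation} \label{eq:mgf}
    \Exp\,e^{sZ_j}\le e^{s^2\eta/8}, \qquad s\ge0 .
\end{equation}
With $\theta=\kappa-1-\gamma$ and $s=4\theta/\eta$, Markov's inequality gives
$\Pr(Z_j>\theta)\le e^{-2\theta^2/\eta}$.
Summing over $j$, the probability that \eqref{eq:typPow} fails is at most the
third term of \eqref{eq:bound}.

\subsection{False Alarm and Missed Detection Probabilities}

Let $\Qbf_j$ be the projection onto the orthogonal complement of
$\{\abf_\ell:\ell<j,\ \ell\in\Itrue\}$, and let
$R_j=R(\Qbf_j\abf_j,\Qbf_j\ybf)$.
If SeqOMP makes its first wrong decision at user $j$, then $\Pbf(j)=\Qbf_j$.
An error therefore requires $R_j>t_0$ for some inactive $j$, or $R_j\le t_0$
for some active $j$.

Fix a typical $\xbf$ and an index $j$, and condition also on
$\abf_1,\ldots,\abf_{j-1}$.
Then $\Qbf_j$ is fixed, and by \eqref{eq:typDim} its rank $r$ satisfies
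$r-1\ge d/\kappa>0$.
Moreover,
\[
    \Qbf_j\ybf=x_j\Qbf_j\abf_j+\Qbf_j\ebf_j, \qquad
    \ebf_j=\wbf+\sum_{\ell>j}x_\ell\abf_\ell,
\]
where $\abf_j\sim\CN(0,I_m/m)$ and $\ebf_j\sim\CN(0,\sigma^2(j)I_m/m)$ are
independent.
In an orthonormal basis of the range of $\Qbf_j$, Lemma~\ref{lem:corr} thus
applies to the pair $(\Qbf_j\abf_j,\Qbf_j\ybf)$, with
\[
    c^2=\frac{|x_j|^2}{|x_j|^2+\sigma^2(j)} .
\]

If $j$ is inactive, then $c=0$, and part (a) gives
\[
    \Pr(R_j>t_0\mid\xbf)\le e^{-dt_0^2/\kappa}=((1-\lambda)n)^{-\kappa}.
\]
If $j$ is active, then \eqref{eq:typPow} and $p_j\ge\gamma\sigmahat^2(j)$ give
\[
    \frac1{c^2}=1+\frac{\sigma^2(j)}{p_j}
    \le1+\frac{\kappa-\gamma}{\gamma}=\frac{\kappa}{\gamma}.
\]
Hence $t_0\le c-t_1$ by \eqref{eq:gap}, and part (b) gives
\[
    \Pr(R_j\le t_0\mid\xbf)\le e^{-dt_1^2/\kappa}=(\lambda n)^{-\kappa}.
\]
For typical $\xbf$, the conditional error probability is therefore at most
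\[
    K(\lambda n)^{-\kappa}+(n-K)((1-\lambda)n)^{-\kappa}.
\]
The mean of this expression is the sum of the first two terms of
\eqref{eq:bound}.
Adding the probability that $\xbf$ is not typical proves \eqref{eq:bound}.

The first two terms of \eqref{eq:bound} tend to zero because $\kappa>1$, and
the third because $\gamma\to0$ and $\eta\log n\to0$.
The fourth tends to zero under \eqref{eq:margin}.

\subsection{Necessity of the Margin Condition}

For any threshold, user $j$ is accepted only if $\Pbf(j)\abf_j\ne0$.
The accepted codewords are thus linearly independent, so there are at most $m$
of them and $\Perr\ge\Pr(K>m)$.
The variance $V=\lambda(1-\lambda)n$ of the binomial variable $K$ is at least
$\frac12\min\{\lambda n,(1-\lambda)n\}$ and so tends to infinity.
By the central limit theorem, $(K-\lambda n)/\sqrt V$ converges in law to a
standard normal variable $N$.
If \eqref{eq:margin} fails, then $d\le B\sqrt V$ along a subsequence, for some
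constant $B$.
Along that subsequence, $\liminf\Perr\ge\Pr(N>B)>0$.
\hfill$\blacksquare$

\end{document}
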